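# SPARSE RECOVERY FROM CONSECUTIVE COEFFICIENTS OF THE DISCRETE COSINE TRANSFORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barros and Johnson showed that the first $2s$ coefficients of the odd DCT-I determine an $s$-sparse vector in $\mathbb{R}^N$. This note examines what survives when the block of coefficients is moved. A block can fail for the trivial reason that its rows repeat on a subgrid. The main theorem shows that a block of length at least $3s$ can fail for no other reason. The number $3s$ is best possible for every odd $s$, and is within one of best possible for every even $s$. When $2N-1$ is a prime power, an exact formula is obtained for the largest sparsity that each block determines. In that case $3s$ can be replaced by $\lfloor(8s-2)/3\rfloor$, which is best possible for infinitely many $s$.

*Mathematics Subject Classification.* 94A12, 42C15, 11R18.

*Key words and phrases.* sparse recovery, discrete cosine transform, spark, roots of unity.

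## 1. Introduction

The subject of this article is the number of consecutive discrete cosine coefficients needed to identify a sparse vector. The notation follows [3] where possible.

Let $N\ge2$, $M=2N-1$, and $[N]=\{0,1,\dots,N-1\}$. The number of nonzero entries of $x\in\mathbb{R}^N$ is written $\|x\|_0$, and $x$ is *$s$-sparse* when $\|x\|_0\le s$. Throughout, the discrete cosine transform (DCT) is the odd DCT-I,

$$\hat x(j)=x(0)+2\sum_{n=1}^{N-1}x(n)\cos(j\theta_n),\qquad \theta_n=\frac{2\pi n}{M}.$$

The formula defines an even, $M$-periodic function of $j\in\mathbb{Z}$. A *block* is a finite nonempty set of consecutive integers. For a block $W$, put

$$\operatorname{spark}(W)=\min\{\|x\|_0: x\neq0,\ \hat x(j)=0\text{ for all } j\in W\},$$

with $\min\emptyset=\infty$. The block *determines $s$-sparse vectors* if distinct $s$-sparse vectors have distinct coefficients on $W$. This is equivalent to $\operatorname{spark}(W)>2s$.

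Barros and Johnson proved that the initial block $[2s]$ determines $s$-sparse vectors [3, Corollary 3]. They also showed how to locate the support by solving a linear system.

**Theorem 1** (See Theorem 4 of [3])**.** *Let $2s\le N$ and let $x\in\mathbb{R}^N$ be $s$-sparse. If $q\in\mathbb{R}^N$ has $\hat q(0)=1$, $\hat q(i)=0$ for $s<i<N$, and*

$$\hat x(j)\hat q(0)+\sum_{i=1}^s\big[\hat x(j-i)+\hat x(j+i)\big]\hat q(i)=0 \tag{1}$$

*for all $j\in[s]$, then $q$ vanishes on the support of $x$.*

For the discrete Fourier transform (DFT), any $2s$ consecutive coefficients are as good as the first $2s$, since a shift in frequency is a modulation. The DCT has no such invariance, and one obstruction is easy to see. Given a divisor $m$ of $M$, place $j$ and $j'$ in the same *class modulo $m$* if $j\equiv\pm j'\pmod m$. There are $(m+1)/2$ classes. Indices in the same class give the same measurement of any vector supported on the multiples of $M/m$. Let $c_m(W)$ be the number of classes that meet $W$, and call $W$ *$k$-admissible* if

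$$c_m(W)\ge\min\Big\{k,\frac{m+1}{2}\Big\}\quad\text{for every divisor } m \text{ of } M.$$

A block that determines $s$-sparse vectors must be $2s$-admissible. The results below describe when the converse holds.

* For every $N$, a $2s$-admissible block of length at least $3s$ determines $s$-sparse vectors. For each odd $s$ there are $2s$-admissible blocks of length $3s-1$ that do not, and for each even $s$ there are such blocks of length $3s-2$ (Theorem 7).
* The system (1) locates the support when $j$ runs over any $s$-admissible block of length $\lfloor3s/2\rfloor$. This uses $\lfloor 7s/2\rfloor$ consecutive coefficients. The length cannot be reduced when $s\ge2$ and $s\equiv1,2\pmod4$ (Theorem 8).
* When $M$ is a prime power, an explicit formula gives the spark of every block $W\subsetneq[N]$. For every other $M$, the formula fails for some block (Theorem 10). For prime powers, it lowers $3s$ to $\lfloor(8s-2)/3\rfloor$ (Corollary 11).

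All of these statements concern exact data. Whether $3s-1$ coefficients suffice for even $s$ is left open.

The closest earlier results are the following. The Vandermonde argument, applied to the symmetric extension of $x$, shows that any $4s$ consecutive coefficients suffice. The Hartmann–Tzeng bound [7] makes use of both $W$ and $-W$ and, where it applies, saves one coefficient. For prime $M$, Garcia, Karaali, and Katz [6] proved that no minor of the DCT matrix vanishes, so any $2s$ rows suffice. The sets of DFT rows of prime power order with no vanishing maximal minor were characterized by Alexeev, Cahill, and Mixon [1] and by Osgood, Siripuram, and Wu [9].

Systems like (1) go back to the work of Lakshman and Saunders [8] on sparse Chebyshev interpolation. Arnold and Kaltofen [2] use shifted progressions of $3s$ samples for that problem, with real evaluation points greater than $1$. A Descartes-type rule of signs is available in their setting, but not for the oscillating functions $\cos(j\theta_n)$.

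Section 2 converts a block of vanishing coefficients into a polynomial identity at roots of unity. Section 3 combines this identity with a Galois argument of Beukers and Smyth [4] to prove the main theorem, and constructs the examples. Section 4 treats prime powers.

## 2. Zeros of the Discrete Cosine Transform

Let $\zeta=\exp(2\pi i/M)$ and $K=\mathbb{Q}(\zeta)$. Given $x\in\mathbb{R}^N$, define

$$Z=\{\zeta^{\pm n}: x(n)\ne0\},\qquad \nu=\operatorname{card}(Z)\le2\|x\|_0,$$

and write $x_z=x(n)$ when $z=\zeta^{\pm n}$. Then

$$\hat x(j)=\sum_{z\in Z}x_zz^j. \tag{2}$$

Three elementary facts will be needed. First, the DCT is invertible, and its inverse is $M^{-1}$ times the DCT. Second, the product formula for cosines gives

$$y(n)=2\cos(i\theta_n)\,x(n)\quad\Longrightarrow\quad \hat y(j)=\hat x(j-i)+\hat x(j+i) \tag{3}$$

for every integer $i$. Third, for vectors supported in a given set, the conditions $\hat x(j)=0$ are linear equations over $K\cap\mathbb{R}$. A finite spark is therefore attained by a vector with entries in $K$.

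**Lemma 2.** *If $\operatorname{spark}(W)>k$, then $W$ is $k$-admissible.*

*Proof.* Suppose that $c_m(W)<\min\{k,(m+1)/2\}$. There are $(m+1)/2$ multiples of $M/m$ in $[N]$. On the corresponding columns, the DCT matrix has at most $c_m(W)$ distinct rows indexed by $W$. Any $c_m(W)+1\le k$ of these columns therefore support a nonzero vector whose DCT vanishes on $W$. ☐

For a block $W$, let $b(W)$ be the sum of its first and last elements. For a nonzero polynomial $Q$, let $Q^*(t)=t^{\deg Q}Q(1/t)$. The next lemma starts from the partial fraction expansion familiar from Prony's method and then uses the symmetry $x_z=x_{1/z}$.

**Lemma 3.** *Let $x\in\mathbb{R}^N$ be nonzero with entries in $K$. Let $I$ be a maximal block on which $\hat x$ vanishes, let $R$ be its length, and put $b=b(I)$. There is a polynomial $Q\in K[t]$ of degree $d=\nu-R-1$ such that $Q(0)\neq0$, $Q$ has no zero in $Z$, and*

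$$Q(z)+(-1)^\nu z^bQ^*(z)=0,\qquad z\in Z. \tag{4}$$

*Proof.* Write $I=\{a,\dots,a+R-1\}$ and $P(t)=\prod_{z\in Z}(t-z)$. Define $Q$ by

$$\frac{Q(t)}{P(t)}=\sum_{z\in Z}\frac{x_zz^a}{t-z}.$$

By (2), the right side equals $\sum_{i\ge0}\hat x(a+i)t^{-i-1}$ for $|t|>1$. The first nonzero term has $i=R$, so $\deg Q=\nu-R-1$. At $t=0$ the right side equals $-\hat x(a-1)\neq0$, so $Q(0)\ne0$. Taking residues gives

$$Q(z)=x_zz^aP'(z)\neq0,\qquad z\in Z.$$

The set $Z$ is closed under inversion and does not contain $-1$, so the product of its elements is $1$. Hence $t^\nu P(1/t)=(-1)^\nu P(t)$. Differentiation at $z\in Z$ yields $P'(1/z)=(-1)^{\nu+1}z^{2-\nu}P'(z)$. Consequently,

$$Q^*(z)=z^d\,x_zz^{-a}P'(1/z)=(-1)^{\nu+1}z^{d+2-\nu-2a}Q(z).$$

The last exponent of $z$ is $-(2a+R-1)=-b$, which proves (4). ☐

When $x\ne0$, every block of zeros of $\hat x$ lies in a maximal one, because $\hat x$ is periodic and not identically zero.

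## 3. Sparse Recovery from a Block of Coefficients

According to (4), a long block of zeros produces a rational function of small degree that sends every point of $Z$ to a root of unity. The following lemma limits the number of such points. Its proof is the argument used by Beukers and Smyth [4] to count cyclotomic points on curves. Since $M$ is odd, only one of their Galois conjugations is required.

**Lemma 4.** *Let $B\in K(t)$ be a nonconstant quotient of polynomials of degree at most $d$, and assume that $B$ is finite and nonzero at $0$ and at $\infty$. Then at most $4d$ numbers $z$ satisfy $z^M=B(z)^M=1$.*

*Proof.* Write $B=U/V$ in lowest terms. Let $\sigma$ be the automorphism of $K$ with $\sigma(\zeta)=\zeta^2$, and let a superscript $\sigma$ denote its action on coefficients. If $z^M=B(z)^M=1$, then applying $\sigma$ to $U(z)=B(z)V(z)$ gives $U^\sigma(z^2)=B(z)^2V^\sigma(z^2)$. Thus $z$ is a root of

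$$U^\sigma(t^2)V(t)^2-V^\sigma(t^2)U(t)^2,$$

a polynomial of degree at most $4d$.

If this polynomial were zero, then $B^\sigma(t^2)=B(t)^2$. The functions $B$ and $B^\sigma$ have the same positive number of distinct zeros, all in $\mathbb{C}\setminus\{0\}$. It follows that $B^\sigma(t^2)$ has twice as many distinct zeros as $B(t)^2$, so the two cannot be equal. ☐

**Proposition 5.** *If $W$ is a $k$-admissible block of length at least $\lfloor3k/2\rfloor$, then $\operatorname{spark}(W)>k$.*

*Proof.* Suppose that $x\neq0$ is $k$-sparse, has entries in $K$, and satisfies $\hat x=0$ on $W$. Apply Lemma 3 to the maximal block $I\supseteq W$ and set

$$B=(-1)^{\nu+1}Q/Q^*.$$

Then $B$ is finite and nonzero at $0$ and $\infty$, and $B(z)=z^b$ for $z\in Z$.

If $B$ is nonconstant, Lemma 4 gives $\nu\le4(\nu-R-1)$. Hence

$$R+1\le\frac{3\nu}{4}\le\frac{3k}{2},$$

which contradicts $R\ge\lfloor3k/2\rfloor$.

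Suppose instead that $B$ is constant. An identity $Q=\lambda Q^*$ implies $Q^*=\lambda Q$, so $B=\pm1$. Since $z^b$ has odd order, $B=1$. Therefore $z^m=1$ on $Z$, where $m=\gcd(b,M)$, and $\hat x$ is constant on each class modulo $m$. Because $\hat x\not\equiv0$, it follows that

$$c_m(W)<\frac{m+1}{2}.$$

Next, $R=\nu-1-d\le2k-1$. Equality would require $\nu=2k$ and $d=0$, which gives $B=-1$. Thus $R\le2k-2$. The reflection $j\mapsto b-j$ maps $I$ to itself and preserves classes modulo $m$, so

$$c_m(W)\le c_m(I)\le\lceil R/2\rceil\le k-1.$$

The last two displays contradict admissibility. ☐

The lower bound comes from a product of two sine waves with coprime periods, whose zeros can be made adjacent.

**Proposition 6.** *Let $r$ be an odd positive integer and let $r<k\le2r$. For infinitely many $N$ there is a $k$-admissible block $W\subseteq[N]$ of length $2k-r-1$ with $\operatorname{spark}(W)\le k$.*

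*Proof.* Choose distinct primes $p_1,p_2>4r$ and let $M=rp_1p_2$. Let $u$ be the least positive integer such that one of these primes divides $u$ and the other divides $u+1$. Label them so that $p_1\mid u$ and $p_2\mid u+1$. The positive integer $p_1p_2-1-u$ has the same property with the primes exchanged, so $u<p_1p_2/2$. Define

$$W=\{j: r(u+1)-k<j<ru+k\}.$$

This block has length $2k-r-1$. Since $k>r$, it contains both $ru$ and $r(u+1)$.

The four residues $\pm p_1\pm p_2$ modulo $p_1p_2$ are distinct and nonzero. Define $y\in\mathbb{R}^N$ by

$$y(n)=\begin{cases}\phantom{-}1& n\equiv\pm(p_1-p_2)\pmod{p_1p_2},\\ -1& n\equiv\pm(p_1+p_2)\pmod{p_1p_2},\\ \phantom{-}0&\text{otherwise.}\end{cases}$$

Then $\|y\|_0=2r$. Summing a geometric series in (2) shows that $\hat y(j)=0$ unless $r\mid j$, while

$$\hat y(rv)=4r\sin\frac{2\pi v}{p_1}\,\sin\frac{2\pi v}{p_2},\qquad v\in\mathbb{Z}.$$

This vanishes at $v=u$ and $v=u+1$. Hence $\hat y(j)=0$ for $r(u-1)<j<r(u+2)$.

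If $n_0$ is in the support of a vector, multiplication by $\cos\theta_n-\cos\theta_{n_0}$ removes exactly that point from the support. By (3), it shortens a block of vanishing coefficients by at most one index at each end. After $2r-k$ such multiplications, $y$ becomes a vector $x$ with $\|x\|_0=k$ and $\hat x=0$ on $W$.

It remains to check admissibility. Let $m\mid M$. If $m\mid rp_1$, then $m\mid ru$, and the $k$ indices $ru,\dots,ru+k-1$ of $W$ meet $\min\{k,(m+1)/2\}$ classes. If $m\mid rp_2$, the same is true of the $k$ indices of $W$ ending at $r(u+1)$.

In the remaining case $p_1p_2\mid m$. Let $j,j'\in W$ be distinct. Then $|j-j'|<3r<m$. Moreover,

$$|j+j'-2ru|<4r\qquad\text{and}\qquad|j+j'-2r(u+1)|<4r.$$

Divisibility of $j+j'$ by $p_1$ would force $j+j'=2ru$, and divisibility by $p_2$ would force $j+j'=2r(u+1)$. These cannot both hold. The elements of $W$ therefore lie in distinct classes, and $c_m(W)=2k-r-1\ge k$.

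Finally, $W$ consists of positive integers and contains $ru\le N-1$. It cannot contain both $N-1$ and $N$, since they lie in the same class modulo $M$. Thus $W\subseteq[N]$. ☐

The main theorem now follows.

**Theorem 7.** *Let $s\ge1$.*

(a) *For every $N$, a block of length at least $3s$ determines $s$-sparse vectors in $\mathbb{R}^N$ if and only if it is $2s$-admissible.*

(b) *For infinitely many $N$, there is a $2s$-admissible block in $[N]$ that does not determine $s$-sparse vectors and whose length is $3s-1$ if $s$ is odd, or $3s-2$ if $s$ is even.*

*Proof.* Part (a) is Lemma 2 and Proposition 5 with $k=2s$. For (b), apply Proposition 6 with $k=2s$, taking $r=s$ when $s$ is odd and $r=s+1$ when $s$ is even. ☐

For odd $s$ there is a particularly small example. Take $M=15s$. Let $x$ and $y$ be the indicator vectors of the indices in $[N]$ congruent modulo $15$ to $\pm1$ and to $\pm4$, respectively. Each has $s$ nonzero entries, and both transforms vanish off the multiples of $s$. Also,

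$$\hat x(sv)-\hat y(sv)=4s\sin\frac{\pi v}{3}\,\sin\frac{\pi v}{5},$$

which is zero for $v=5,6$. These two disjointly supported vectors therefore share the $3s-1$ coefficients with $4s<j<7s$. That block is $2s$-admissible: it meets every class when $m\le3s$, and it meets $2s$ classes when $m=5s$ and $3s-1$ classes when $m=15s$.

Theorem 7 is a uniqueness statement. The next result gives the corresponding extension of Theorem 1. The normalization $\hat q(0)=1$ is replaced by $q\ne0$, so that a solution always exists.

**Theorem 8.** *Let $1\le s<N$, let $x\in\mathbb{R}^N$ be $s$-sparse, and let $J$ be an $s$-admissible block of length $\lfloor3s/2\rfloor$. There is a nonzero $q\in\mathbb{R}^N$ with $\hat q(i)=0$ for $s<i<N$ that satisfies (1) for all $j\in J$. Every such $q$ has at most $s$ zeros and vanishes on the support of $x$.*

*If $s\ge2$ and $s\equiv1,2\pmod4$, then for infinitely many $N$ the last conclusion fails for some $s$-sparse $x$ and some $s$-admissible block of length $\lfloor3s/2\rfloor-1$.*

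*Proof.* By inversion, the vectors with $\hat q(i)=0$ for $s<i<N$ have the form

$$q(n)=\frac1M\Big(\hat q(0)+2\sum_{i=1}^s\hat q(i)\cos(i\theta_n)\Big).$$

These are exactly the polynomials of degree at most $s$ in $\cos\theta_n$. The numbers $\cos\theta_n$ are distinct, so a nonzero $q$ of this form has at most $s$ zeros.

By (3), the left side of (1) is $M\,\widehat{q\cdot x}(j)$. The product of $\cos\theta_n-\cos\theta_{n_0}$ over all $n_0$ in the support of $x$ is therefore a nonzero solution. Conversely, if $q$ is a solution, then $q\cdot x$ is $s$-sparse and its DCT vanishes on $J$. Proposition 5 gives $q\cdot x=0$.

For the second statement, apply Proposition 6 with $k=s$ and $r=\lceil s/2\rceil$. It supplies an $s$-admissible block $J$ of length $\lfloor3s/2\rfloor-1$ and a nonzero $s$-sparse $x$ with $\hat x=0$ on $J$. The constant vector $q=1/M$ then satisfies (1) on $J$ and has no zeros. ☐

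The system in Theorem 8 involves $\lfloor7s/2\rfloor$ consecutive coefficients. Once $q$ is known, Proposition 5 shows that $x$ is the only vector supported in the zero set of $q$ with the given coefficients on $J$. A second linear system thus completes the recovery.

## 4. Prime Power Periods

Let $W$ be a block of length $L$ and let $m\mid M$. Extend $W$ on one side, by as few indices as possible, until the sum of its endpoints is a multiple of $m$. The resulting block $W_m$ has length

$$\ell_m=L+\operatorname{dist}\big(b(W),m\mathbb{Z}\big).$$

Write $\ell_m=\delta_mm+\rho_m$ with $0\le\rho_m<m$, and define

$$\kappa_m=\ell_m-\Big\lfloor\frac{\rho_m}{2}\Big\rfloor=\Big\lceil\frac{\ell_m+\delta_mm}{2}\Big\rceil,\qquad \kappa(W)=\min_{m\mid M}\kappa_m. \tag{5}$$

In particular, $\kappa_1=L$. The following bound holds for every odd $M$. It is a cosine version of the obstruction from uneven distribution among residues that appears in [1, 9].

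**Lemma 9.** *Every block $W\subsetneq[N]$ satisfies $\operatorname{spark}(W)\le\kappa(W)+1$.*

*Proof.* Let $m$ attain the minimum in (5), and abbreviate $\delta=\delta_m$, $\rho=\rho_m$. Since $\delta m\le\kappa_m\le L<N$, one has $2\delta+1\le M/m$. Let $S$ consist of those $n\in[N]$ congruent modulo $M/m$ to an integer in $[-\delta,\delta]$. Then

$$\operatorname{card}(S)=\delta m+\frac{m+1}{2}>\delta m+\Big\lceil\frac{\rho}{2}\Big\rceil=\kappa_m.$$

It suffices to show that the rows $v_j=(\zeta^{jn}+\zeta^{-jn})_{n\in S}$, $j\in W_m$, have rank at most $\kappa_m$. Any $\kappa_m+1$ of the columns will then be dependent.

For $n\in S$, the numbers $\zeta^{\pm mn}$ belong to $\{\zeta^{mi}:|i|\le\delta\}$. For fixed $j$ there are consequently vectors $w_{-\delta},\dots,w_\delta$ such that

$$v_{j+mh}=\sum_{|i|\le\delta}\zeta^{mih}w_i,\qquad h\in\mathbb{Z}.$$

As $v_{-j}=v_j$, the rows in any one class modulo $m$ have rank at most $2\delta+1$.

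Exactly $\rho$ residues modulo $m$ occur $\delta+1$ times in $W_m$. This set of residues is closed under negation, because $m\mid b(W_m)$. It therefore contains $\lfloor\rho/2\rfloor$ pairs of opposite nonzero residues. Each pair accounts for $2\delta+2$ rows of rank at most $2\delta+1$. The total rank is thus at most $\ell_m-\lfloor\rho/2\rfloor=\kappa_m$. ☐

For prime powers the bound is exact. The proof reduces (4) modulo $1-\zeta$, as in Frenkel's proof of Chebotarëv's theorem [5]. The multiplicity of the resulting zero is then bounded by a logarithmic derivative, in the manner of the Mason–Stothers theorem.

**Theorem 10.** *The identity*

$$\operatorname{spark}(W)=\kappa(W)+1$$

*holds for every block $W\subsetneq[N]$ if and only if $M$ is a prime power. In that case, such a block determines $s$-sparse vectors if and only if $2s\le\kappa(W)$.*

*Proof.* Let $M$ be a power of the odd prime $p$, and let $k=\operatorname{spark}(W)$. In view of Lemma 9, the goal is to find $m\mid M$ with $\kappa_m\le k-1$.

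Choose $x$ with entries in $K$ attaining the spark, and apply Lemma 3 to the maximal block $I\supseteq W$. Translating both blocks by a multiple of $M$ changes none of the $\kappa_m$, so assume that $b>d$. Recall that $\mathbb{Z}[\zeta]/(1-\zeta)=\mathbb{F}_p$. Scale $Q$ so that its coefficients lie in $\mathbb{Z}[\zeta]$ and its reduction $\overline Q\in\mathbb{F}_p[t]$ is nonzero.

By (4), the polynomial $F=Q+(-1)^\nu t^bQ^*$ is divisible in $\mathbb{Z}[\zeta][t]$ by the monic polynomial $\prod_{z\in Z}(t-z)$. Therefore $(t-1)^\nu$ divides $\overline F$. Write

$$\overline Q=t^\alpha(t-1)^\gamma A,\qquad A(0)A(1)\neq0,\qquad \beta=d-\deg\overline Q.$$

The reduction of $Q^*$ is $t^d\,\overline Q(1/t)=(-1)^\gamma t^\beta(t-1)^\gamma A^*$. Put $b'=b+\beta-\alpha>0$ and

$$\mu=\nu-\gamma=R+1+\alpha+\beta+\deg A. \tag{6}$$

With $g=t^{b'}A^*/A\in\mathbb{F}_p(t)$, one has

$$\overline F=t^\alpha(t-1)^\gamma A\,\big(1+(-1)^{\mu}g\big).$$

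The last factor must vanish to order at least $\mu>0$ at $t=1$. Since $g(1)=1$ and $p$ is odd, $\mu$ is odd. Hence $\mu\le2k-1$, and $g-1$ vanishes to order at least $\mu$ at $1$.

The function $g$ has a zero of order $b'$ at the origin, so it is nonconstant. Let $m\ge1$ be the largest power of $p$ for which $g=h^m$ with $h\in\mathbb{F}_p(t)$. Then $m\mid b'$, and $h'\ne0$ because $h$ is not a $p$-th power. Write $h=t^{b'/m}U/V$ with $U,V$ coprime. From $(U/V)^m=A^*/A$ it follows that $U$ and $V$ have a common degree $\delta\ge0$, that neither vanishes at $1$, and that $\delta m\le\deg A$. Now

$$\frac{th'}{h}=\frac{(b'/m)UV+t(U'V-UV')}{UV}.$$

The numerator is a nonzero polynomial of degree at most $2\delta$. Thus $h'$ vanishes to order at most $2\delta$ at $1$, and $h-1$ vanishes there to order at most $2\delta+1$. Since $g-1=(h-1)^m$, this establishes

$$m\mid b',\qquad \delta m\le\deg A,\qquad \mu\le(2\delta+1)m. \tag{7}$$

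If $m>M$, then $\delta=0$, because $\deg A<M$. In that event (7) remains true with $m$ replaced by $M$, since $\mu\le\nu\le M$. It may therefore be assumed that $m\mid M$.

Every $j\in I$ satisfies $|2j-b|\le R-1$. By (6) and (7),

$$|2j-b'|\le R-1+\alpha+\beta\le\mu-2-\delta m.$$

The maximum of the left side over $j\in W$ is $L-1+|b(W)-b'|$, which is at least $\ell_m-1$. Hence

$$\ell_m\le\mu-1-\delta m<(\delta+1)m.$$

It follows that $\delta_m\le\delta$ and $\ell_m+\delta_mm\le\mu-1\le2k-2$. By (5), $\kappa_m\le k-1$, as required.

Conversely, suppose that $M=m_1m_2$ with $m_1,m_2>1$ coprime. As in Proposition 6, after relabeling there is a positive integer $u<M/2$ with $m_1\mid u$ and $m_2\mid u+1$. The number $2u+1$ is coprime to $M$. In particular $u\ne N-1$, so $W=\{u,u+1\}\subsetneq[N]$. For every divisor $m>1$ one has $\ell_m\ge3$, and so $\kappa(W)=2$.

Let $n_1,n_2\in[N]$ be the distinct indices with $n_1\equiv\pm(m_1-m_2)$ and $n_2\equiv\pm(m_1+m_2)$ modulo $M$. Then

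$$\cos(j\theta_{n_1})-\cos(j\theta_{n_2})=2\sin\frac{2\pi j}{m_1}\,\sin\frac{2\pi j}{m_2}$$

vanishes on $W$. Thus $\operatorname{spark}(W)\le2<\kappa(W)+1$. ☐

**Corollary 11.** *If $M$ is a prime power, then every $2s$-admissible block in $[N]$ of length at least $\lfloor(8s-2)/3\rfloor$ determines $s$-sparse vectors.*

*On the other hand, let $r<M$ be powers of the same prime $p\ge5$, and suppose that $s<r\le(4s-1)/3$. Then $\{1,2,\dots,2r-1\}$ is $2s$-admissible and does not determine $s$-sparse vectors.*

*Proof.* The case $W=[N]$ is immediate. Suppose that a $2s$-admissible block $W\subsetneq[N]$ of length $L$ fails. By Theorem 10, $\kappa_m\le2s-1$ for some $m\mid M$. If $\delta_m=0$, then reflection of $W_m$ about its midpoint shows that

$$c_m(W)\le\lceil\ell_m/2\rceil=\kappa_m<\min\Big\{2s,\frac{m+1}{2}\Big\},$$

contrary to admissibility. Hence $\delta_m\ge1$, and $\ell_m+1\le(\delta_m+1)m\le2\delta_mm$. Therefore

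$$2s-1\ge\frac{\ell_m+\delta_mm}{2}\ge\frac{3\ell_m+1}{4}\ge\frac{3L+1}{4}.$$

This gives $L+1\le(8s-2)/3$ and proves the first statement.

Now let $W=\{1,\dots,2r-1\}$. For $m\le r$, it contains a complete residue system modulo $m$. Every other divisor of $M$ satisfies $m\ge5r$, and then $c_m(W)=2r-1\ge2s$. Thus $W$ is $2s$-admissible. Since $b(W)=2r$, one finds $\ell_r=2r-1$ and $\kappa_r=(3r-1)/2\le2s-1$. Lemma 9 shows that $W$ fails. ☐

The two bounds in Corollary 11 meet whenever $4s-1=3p^i$ with $p\ge5$ prime and $i\ge1$, for instance when $s=(3\cdot5^i+1)/4$. For arbitrary large $s$, the prime number theorem allows the choice of a prime $r=(4/3-o(1))s$. Taking $M=r^2$ then gives a length $N$ at which the $2s$ coefficients beginning with $\hat x(0)$ determine every $s$-sparse vector, while a block beginning with $\hat x(1)$ must contain at least $(8/3-o(1))s$ coefficients to do so.
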